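\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\nw}[1]{\lVert #1\rVert_{O,\infty}}
\newcommand{\nh}[1]{\lVert #1\rVert_{2}}

\title{A short proof of the limit theorem for smooth backfitting of multiplicative hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth backfitting estimates the components of a multiplicative hazard at the one-dimensional rate, whatever the number of covariates. Hiabu, Mammen, Mart\'inez-Miranda and Nielsen derive this from an analysis of alternating projections, followed by the Newton--Kantorovich theorem. We give a short self-contained proof that inverts one deterministic operator and uses one contraction. It covers triangular supports, and the pilot estimators may be inconsistent and of either sign. The printed statement needs correction. Its centring omits a term, which is negligible whenever the bias has the usual order. With a single covariate it also fails for certain cusped supports. We show that the term cannot be dropped, and we exclude only supports and points at which the statement is false.
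\end{abstract}

\section{Introduction}
A hazard that depends on many covariates cannot be estimated accurately without structure. A natural structure in survival analysis is
\begin{equation}\label{model}
\alpha(t,z)=\alpha^*\alpha_0(t)\alpha_1(z_1)\cdots\alpha_d(z_d),
\end{equation}
with a constant $\alpha^*$ and unknown positive functions $\alpha_j$. \citet{HMMN}, HMMN from now on, introduced smooth backfitting for this model. Their main result, Theorem 3, states that the nonlinear backfitting equations have a solution close to that of their linearisation, and that this solution is asymptotically normal at rate $n^{-2/5}$. Our aim is a simpler proof.

The related arguments in the literature are of three kinds.
(i) \citet{MLN} analyse additive smooth backfitting through products of projections, and \citet{BHMN} carry this theory over to additive hazards.
(ii) \citet{YPM}, \citet{LMNP} and HMMN reduce nonlinear backfitting equations to linear ones. \citet{LMNP} assume a uniformly consistent pilot estimator and trim the support so that the marginals stay away from zero. HMMN do neither.
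(iii) \citet{LM} study an estimator directly as the solution of an integral equation of the second kind. \citet{CL} treat the multi-marginal Schr\"odinger system, which has the same form as the equations considered here, by the Fredholm alternative and the inverse function theorem. Their kernel is bounded above and below on a product space.

We take the third route. Inverting in $L^2$ and then passing to a supremum norm follows Proposition 3.1 of \citet{CL}, and the contraction is the one from the usual proof of the inverse function theorem. From HMMN we borrow the linearisation and the estimate \eqref{twostep}, which we prove again.

Three things make the proof short. First, after centring, the linear equation is governed by one invertible operator. This removes the products of projections, the bound on their norm, and the termwise comparison of a random and a deterministic series up to order $\log n$. Second, the same inverse solves the nonlinear equation, so there is no second invertibility proof, no Fr\'echet derivative and no Newton--Kantorovich theorem. Third, the assumptions allow the marginals to vanish only if $d=1$, and then the nonlinearity involves just two functions. We quote only the Neumann series, Banach's fixed point theorem and the Fredholm alternative: if $K$ is compact and $I+K$ is injective, then $I+K$ has a bounded inverse.

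Taken literally, the theorem of HMMN is false in some degenerate cases, so what we prove is a corrected statement. Each correction is shown to be unavoidable.

Sections \ref{sec:model} and \ref{sec:est} describe the model and the estimator. Section \ref{sec:asy} lists the assumptions and results and compares them with the printed ones. Section \ref{sec:proofs} contains the proofs. The counterexamples, on which the proofs do not depend, are in the Appendix.

\section{The multiplicative intensity model}\label{sec:model}
The data are $n$ independent copies of a counting process $N$, an at-risk indicator $Y$ and a covariate process $Z$ of fixed dimension $d\ge1$. The intensity of $N$ is $\alpha(t,Z(t))Y(t)$, with $\alpha$ as in \eqref{model}. Write $x=(x_0,\dots,x_d)=(t,z)$. The exposure $E(x)$ is $\Pr(Y(t)=1)$ times the density of $Z(t)$ at $z$ given $Y(t)=1$. The occurrence is $O=\alpha E$.

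Estimation takes place on a set $\X\subseteq\prod_{j=0}^d[0,R_j]$, and all functions of $x$ are set to zero outside $\X$. Let $\X_k$ and $\X_{j,k}$ be the projections of $\X$ on the indicated coordinates, and let $\X_{j(x_k)}=\{x_j:(x_j,x_k)\in\X_{j,k}\}$. The marginals of $O$ are $O_k=\int O\dd x_{-k}$ and $O_{j,k}=\int O\dd x_{-(j,k)}$. We delete from $\X_k$ the points with $O_k(x_k)=0$. Under the assumptions below, the estimating equation reads $0=0$ at such points, and they affect no integral.

\section{Estimation}\label{sec:est}
The first step is to choose unstructured estimators $\wh O$ and $\wh E$ of $O$ and $E$, for instance local constant or local linear smoothers. The second step is to solve
\[
\int\wh\alpha^*\prod_{j=0}^d\wh\alpha_j(x_j)\,\wh E(x)\dd x_{-k}=\int\wh O(x)\dd x_{-k},\qquad k=0,\dots,d.
\]
Put $\wt O=\alpha\wh E$, with marginals $\wt O_k$ and $\wt O_{j,k}$. For a function $h$ on $\X$ let
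\[
P_kh=\frac{\int hO\dd x_{-k}}{O_k},\qquad Ph=\frac{\int hO\dd x}{\int O\dd x},
\]
and define $\wh P_k$ and $\wh P$ with $\wt O$ in place of $O$. Fubini's theorem gives $PP_k=P$ and $\wh P\wh P_k=\wh P$. In terms of the relative errors $\wh\delta^*=\wh\alpha^*/\alpha^*-1$ and $\wh\delta_j=\wh\alpha_j/\alpha_j-1$, and with the norming that HMMN use in their theory, the equations become
\begin{equation}\label{nonlin}
\wh P_k\Big[(1+\wh\delta^*)\prod_{j=0}^d(1+\wh\delta_j)-1\Big]=\wh\mu_k,\qquad \wh P\wh\delta_k=0,\qquad k=0,\dots,d,
\end{equation}
where $\wh\mu_k=\wt O_k^{-1}\int(\wh O-\wt O)\dd x_{-k}$. Note that $\wh P\wh\mu_k$ does not depend on $k$. The linearised equations are
\begin{equation}\label{lin}
\wh P_k\Big[\ov\delta^*+\sum_{j=0}^d\ov\delta_j\Big]=\wh\mu_k,\qquad \wh P\,\ov\delta_k=0,\qquad k=0,\dots,d.
\end{equation}
Given deterministic functions $O^*$ and $E^*$, usually the means of $\wh O$ and $\wh E$, we have $\wh\mu=\wh\mu^A+\wh\mu^B+\wh\mu^C$ with
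\begin{gather*}
\wh\mu_k^A=\wt O_k^{-1}\int\{\wh O-O^*-\alpha(\wh E-E^*)\}\dd x_{-k},\\
\wh\mu_k^B=O_k^{-1}\int(O^*-\alpha E^*)\dd x_{-k},\qquad
\wh\mu_k^C=(O_k/\wt O_k-1)\,\wh\mu_k^B.
\end{gather*}

\section{Asymptotic properties of the estimator}\label{sec:asy}
For tuples $f=(f_0(x_0),\dots,f_d(x_d))$ put
\[
\nh f^2=\sum_k\int f_k^2O_k\dd x_k,\qquad \nw f=\max_k\sup_{\X_k}O_k^{1/2}|f_k|.
\]
Let $\Hs$ and $\W$ be the corresponding Banach spaces. Since $\X$ is bounded, $\nh f\le C\nw f$. Throughout, $c$ and $C$ are positive deterministic constants that do not depend on $n$. The operators $P$ and $\wh P$ act on tuples componentwise. Define
\[
(\pi f)_k=\sum_{j\ne k}P_kf_j,\qquad \mathcal L=\{f\in\Hs:Pf=0\}.
\]

The assumptions of HMMN are the following, for all $j\neq k$.
\begin{description}
\item[A1, A2] On $\X$, the functions $E$ and $\alpha$ are twice continuously differentiable and lie between two positive constants.
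\item[A3, A4] The kernel is continuous, symmetric and supported on $[-1,1]$. The bandwidth $b$ satisfies $nb^5\to c_b\in(0,\infty)$.
\item[A5] $\int_{\X_{j,k}}O_j^{-1}O_k^{-1}\dd x_j\dd x_k<\infty$.
\item[A6] $c\le O_{j,k}\le C$ on $\X_{j,k}$.
\item[A7] For some $\gamma>0$, these three quantities are finite:
\[
\int_{\X_{j,k}}\frac{\dd x_j\dd x_k}{O_j^{1+\gamma}O_k},\qquad
\sup_{x_k}\int_{\X_{j(x_k)}}\frac{\dd x_j}{O_j^{1-\gamma}O_k},\qquad
\sup_{x_k}\int_{\X_{j(x_k)}}\frac{\dd x_j}{O_j^{1/2}O_k^{1/2}}.
\]
\item[B1] $\int\wt O^2\dd x=O_P(1)$ and $\sup|\wt O_{j,k}-O_{j,k}|=o_P(1/\log n)$.
\item[B2] $\nw{\wh\mu^A}+\nw{\wh\mu^B}=o_P(n^{-1/5})$.
\item[B3] $n^{2/5}\wh\mu_k^A(x_k)\to\mathrm N(0,\sigma_k^2(x_k))$ in distribution for each $x_k\in\X_k$, with $\sigma_k^2(x_k)>0$.
\item[B4] $\nh{\wh\mu^A}+\nh{\wh\mu^B}=O_P(n^{-2/5})$.
\item[B5] $\sup_{x_k}O_k^{1/2}|P_k\wh\mu_j^A|=o_P(n^{-2/5}/\log n)$.
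\item[B6] $\sup_{x_k}\int\prod_{l\ne k}O_l^{-1/2}\,(|\wt O|+O)\dd x_{-k}=O_P(1)$.
\item[B7] $\int\wh\mu_k^B(\wt O_k-O_k)\dd x_k=o_P(n^{-2/5})$.
\end{description}
We have made two readings explicit. We take [A1] and [A2] to include boundedness, which is automatic for compact $\X$. We also write absolute values in [B5] and [B6], since HMMN use these conditions to bound moduli. We shall not need differentiability, [A3], [A4], [B7] or the first half of [B1].

The bias is
\[
B=(I+\pi)^{-1}(\wh\mu^B-P\wh\mu^B),
\]
with the inverse taken on $\mathcal L$. HMMN print $I-\pi$ and omit the divisor $\int O\dd x$ in $P\wh\mu^B$. These are misprints: their linear equation is $\ov\delta+\wh\pi\ov\delta=\wh\mu-\ov\delta^*$, and the argument of the inverse has to lie in $\mathcal L$. For $B$ to be defined, their statement presupposes
\begin{description}
\item[A0] $I+\pi$ is injective on $\mathcal L$.
\end{description}
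Since $\langle f,(I+\pi)f\rangle_{\Hs}=\int(\sum_jf_j)^2O\dd x$, this says that the components are identifiable. It holds if the interior of $\X$ is connected and has full measure in $\X$, because an additive function that vanishes on a box has constant components there.

The marginals $O_k$ are bounded above by [A6]. They can approach zero only when there is a single covariate.

\begin{lemma}
Assume [A1], [A2] and [A6]. If $d\ge2$, then every $O_k$ is bounded away from zero.
\end{lemma}
\begin{proof}
Take $x\in\X$ and distinct $j,k,l$. Writing $|\cdot|$ for Lebesgue measure, we have
\[
c\le O_{k,l}(x_k,x_l)\le C\,|\X_{j(x_k)}|\le C'\int O_{j,k}\dd x_j=C'O_k(x_k).
\]
The first and third inequalities are [A6]. The second holds because $O$ and $\X$ are bounded, and $x_j$ is one of the variables integrated out in $O_{k,l}$.
\end{proof}

For $d=1$, two properties of the support decide whether the theorem is true. The second concerns the point $x_k$ at which the limit law is claimed.
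\begin{description}
\item[C1] $P_kO_j^{-1/2}$ is bounded for all $j\ne k$.
\item[C2] For $j\ne k$, $J(t):=\int_{\X_{j(x_k)}}(O_j+t)^{-1}\dd x_j=O(\log^2t)$ as $t\downarrow0$.
\end{description}
Condition [C1] follows from [A7] as soon as $\gamma\le1/2$. Condition [C2] follows from [A5] for almost every $x_k$. Both hold everywhere if the marginals are bounded away from zero, and so by the Lemma whenever $d\ge2$. Both also hold everywhere on the triangle $\{x_0,x_1\ge0,\ x_0+x_1\le R\}$, which is the example of HMMN. There $O_j\asymp R-x_j$, so $J(t)=O(\log(1/t))$, and the average of $(R-x_j)^{-1/2}$ over $[0,R-x_k]$ is at most its average over $[0,R]$.

Our first result solves the linear equations for a general right-hand side.

\begin{proposition}\label{p1}
Assume [A0]--[A7] and [B1]--[B7]. With probability tending to one, for every $g\in\W$ with $\wh Pg_0=\dots=\wh Pg_d$, the system
\[
\wh P_k\Big[f^*+\sum_jf_j\Big]=g_k,\qquad\wh Pf_k=0,\qquad k=0,\dots,d,
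\]
has a unique solution $\wh Sg=(f^*,f)\in\mathbb R\times\W$. It satisfies $|f^*|+\|f\|\le C\|g\|$ for each of the norms $\nh\cdot$ and $\nw\cdot$. In particular $(\ov\delta^*,\ov\delta)=\wh S\wh\mu$ solves \eqref{lin}.
\end{proposition}

The second gives a pointwise expansion of $\ov\delta$.

\begin{proposition}\label{p2}
Assume [A0]--[A7] and [B1]--[B7]. Let $O_k(x_k)>0$, and if $d=1$ let $x_k$ satisfy [C2]. Then
\[
\ov\delta_k(x_k)=\wh\mu_k^A(x_k)+B_k(x_k)+\wh\mu_k^C(x_k)+o_P(n^{-2/5}).
\]
If $B_k(x_k)$ or $\wh\mu^B_k(x_k)$ is $O(n^{-2/5}\log n)$, then $\wh\mu_k^C(x_k)=o_P(n^{-2/5})$.
\end{proposition}

The main theorem transfers this to the estimator.

\begin{theorem}\label{main}
Assume [A0]--[A7] and [B1]--[B7], and if $d=1$ also [C1]. With probability tending to one, \eqref{nonlin} has a solution such that
\begin{equation}\label{close}
\nw{\wh\delta-\ov\delta}=o_P(n^{-2/5}),\qquad\wh\delta^*-\ov\delta^*=o_P(n^{-2/5}).
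\end{equation}
At every point $x_k$ as in Proposition \ref{p2}, this solution satisfies
\begin{equation}\label{clt}
n^{2/5}\big\{\wh\alpha_k-\alpha_k-\alpha_k(B_k+\wh\mu_k^C)\big\}(x_k)\to\mathrm N\big(0,\alpha_k^2(x_k)\sigma_k^2(x_k)\big)
\end{equation}
in distribution. The term $\wh\mu_k^C(x_k)$ can be omitted whenever it is $o_P(n^{-2/5})$, in particular whenever $B_k(x_k)=O(n^{-2/5}\log n)$.
\end{theorem}

The printed theorem is this statement without [C1], [C2] and $\wh\mu^C$. Thus for $d\ge2$, for marginals bounded away from zero, and for the triangle, we obtain \eqref{close} and \eqref{clt} under the original assumptions. The limit law takes its printed form whenever the bias is of order $n^{-2/5}$. Proposition \ref{p4} in the Appendix shows that none of the three changes can be removed.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{p1}}
Define
\[
(\Pi f)_k=\sum_{j\ne k}(P_k-P)f_j,\qquad(\wh\Pi f)_k=\sum_{j\ne k}(\wh P_k-\wh P)f_j.
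\]
Then $\Pi=(I-P)\pi$, $P\Pi=\wh P\wh\Pi=0$, and $\Pi=\pi$ on $\mathcal L$. The system in the proposition is equivalent to
\begin{equation}\label{centred}
f^*=\wh Pg_0,\qquad(I+\wh\Pi)f=(I-\wh P)g.
\end{equation}
Indeed, applying $\wh P$ to the system gives the value of $f^*$, and applying $\wh P$ to \eqref{centred} gives back the constraint $\wh Pf=0$. So we have to invert $I+\wh\Pi$.

\emph{Inverting $I+\Pi$ on $\Hs$.} For $j\ne k$, the map $P_k:L^2(O_j)\to L^2(O_k)$ has squared Hilbert--Schmidt norm $\iint O_{j,k}^2/(O_jO_k)$. This is finite by [A5] and [A6], so $\pi$ and $\Pi$ are compact. If $(I+\Pi)f=0$, then $Pf=0$, and hence $f=0$ by [A0]. By the Fredholm alternative, $I+\Pi$ has a bounded inverse. This inverse preserves $\mathcal L$, so $B=(I+\Pi)^{-1}(I-P)\wh\mu^B$.

\emph{Inverting $I+\Pi$ on $\W$.} By [A6] and the third part of [A7], $\pi$ is bounded on $\W$. Let $f\in\Hs$ and $h=P_j|f_l|$, where $l\ne j\ne k$. Two applications of the Cauchy--Schwarz inequality give
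\begin{equation}\label{twostep}
\begin{aligned}
O_k(P_kh)^2&\le C\int_{\X_{j(x_k)}}\frac{\dd x_j}{O_j^{1-\gamma}O_k}\cdot\int h^2O_j^{1-\gamma}\dd x_j,\\
\int h^2O_j^{1-\gamma}\dd x_j&\le C\int_{\X_{j,l}}\frac{\dd x_j\dd x_l}{O_j^{1+\gamma}O_l}\cdot\nh f^2.
\end{aligned}
\end{equation}
By [A7], $\pi^2$ is therefore bounded from $\Hs$ to $\W$. So is $P$, and hence so is $\Pi^2=(I-P)(\pi^2-\pi P\pi)$. The identity
\[
(I+\Pi)^{-1}=I-\Pi+\Pi^2(I+\Pi)^{-1}
\]
now gives a bounded inverse on $\W$. Null sets cause no difficulty, because $\Pi f$ is unchanged at every point when $f$ is modified on a null set.

\emph{Passing to $\wh\Pi$.} By [A6] and [B1],
\[
\varepsilon_n:=\max_{j\ne k}\sup_{\X_{j,k}}|\wt O_{j,k}/O_{j,k}-1|=o_P(1/\log n).
\]
From now on we work on the event $\varepsilon_n\le1/2$. By integration, the relative errors of $\wt O_k$ and of $\int\wt O\dd x$ are also at most $\varepsilon_n$. A ratio of two such quantities has relative error at most $4\varepsilon_n$. With $T=(I+P)\pi$, we get the pointwise bounds
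\begin{equation}\label{pert}
|(\wh P-P)f|\le4\varepsilon_nP|f|,\qquad|(\wh\Pi-\Pi)f|\le4\varepsilon_nT|f|,\qquad|\wh\mu^C|\le2\varepsilon_n|\wh\mu^B|.
\end{equation}
As $T$ is bounded on $\Hs$ and on $\W$, we have $\|\wh\Pi-\Pi\|\le C\varepsilon_n$ on both spaces. The Neumann series then gives $\|(I+\wh\Pi)^{-1}\|\le C$ on both, with probability tending to one. Together with \eqref{centred} and \eqref{pert}, this proves the proposition. \qed

\subsection{Proof of Proposition \ref{p2}}
By [B2], [B4], \eqref{pert} and the bounds just proved, $\wh\mu$, $\ov\delta$ and $B$ are $O_P(n^{-2/5})$ in $\Hs$ and $o_P(n^{-1/5})$ in $\W$. Put $r=\ov\delta-\wh\mu^A-B$. Subtracting $(I+\Pi)B=(I-P)\wh\mu^B$ from $(I+\wh\Pi)\ov\delta=(I-\wh P)\wh\mu$ gives
\begin{equation}\label{res}
r+\Pi r=\wh\mu^C-(\wh\Pi-\Pi)\ov\delta-e,\qquad e=(\wh P-P)\wh\mu+P\wh\mu^C+(P+\Pi)\wh\mu^A.
\end{equation}
Here $\nw e=o_P(n^{-2/5}/\log n)$. For the first two terms of $e$, which are constants, this follows from \eqref{pert} and [B4]. For the third it follows from [B5] and $P=PP_k$. By \eqref{pert}, the whole right-hand side of \eqref{res} has this order in $\Hs$. Hence
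\[
\nh r=o_P(n^{-2/5}/\log n),\qquad\text{and also}\qquad\nw r=o_P(1).
\]

To evaluate \eqref{res} at $x_k$ we use the following bound, in which $C$ may depend on $x_k$:
\begin{equation}\label{point}
(T|f|)_k(x_k)\le C\big\{(\log n)\nh f+n^{-2/5}\nw f\big\}.
\end{equation}
If the marginals are bounded away from zero, as they are for $d\ge2$, this is the Cauchy--Schwarz inequality. Otherwise split $\X_{j(x_k)}$ in two. Where $O_j>1/n$, use the Cauchy--Schwarz inequality and $O_j^{-1}\le2(O_j+1/n)^{-1}$. Where $O_j\le1/n$, use $O_j^{-1/2}\le\int_0^{O_j}t^{-1/2}(O_j+t)^{-1}\dd t$. This gives
\[
\int_{\X_{j(x_k)}}|f_j|\dd x_j\le\{2J(1/n)\}^{1/2}\nh f+\nw f\int_0^{1/n}t^{-1/2}J(t)\dd t.
\]
By [C2] the two coefficients are $O(\log n)$ and $O(n^{-1/2}\log^2n)$, which proves \eqref{point}.

By \eqref{point}, both $|\Pi r|\le T|r|$ and $|(\wh\Pi-\Pi)\ov\delta|\le4\varepsilon_nT|\ov\delta|$ are $o_P(n^{-2/5})$ at $x_k$. So \eqref{res} yields $r_k(x_k)=\wh\mu_k^C(x_k)+o_P(n^{-2/5})$, which is the expansion. Finally, $\wh\mu^B-B=P\wh\mu^B+\Pi B$ is $O(n^{-2/5}\log n)$ at $x_k$ by \eqref{point}. The last claim therefore follows from $|\wh\mu^C|\le2\varepsilon_n|\wh\mu^B|$. \qed

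\subsection{Proof of Theorem \ref{main}}
We first note that
\[
M_n:=\max_k\sup_{x_k}\frac1{O_k}\int\prod_{j\ne k}O_j^{-1/2}\,|\wt O|\dd x_{-k}=O_P(1).
\]
For $d\ge2$ this follows from [B6] and the Lemma. For $d=1$ it follows from [C1], because then $|\wt O|=|\wt O_{0,1}|\le2O$.

Give $u=(f^*,f)\in\mathbb R\times\W$ the norm $\|u\|=|f^*|+\nw f$, and put
\[
q(u)=(1+f^*)\prod_j(1+f_j)-1-f^*-\sum_jf_j,\qquad Q(u)=\big(\wh P_kq(u)\big)_{k=0,\dots,d}.
\]
The function $q(u)$ is a sum of products of at least two distinct components of $u$. Let $\|u\|,\|v\|\le\rho\le1$. Changing one factor at a time, and using that the $O_j$ are bounded above, we get
\[
|q(u)-q(v)|\le C\rho\,\|u-v\|\prod_{j=0}^dO_j^{-1/2}.
\]
Since $\wt O_k\ge O_k/2$, it follows that
\begin{equation}\label{lip}
\nw{Q(u)-Q(v)}\le CM_n\rho\,\|u-v\|.
\end{equation}
Moreover $Q(0)=0$, and $\wh PQ(u)_k=\wh Pq(u)$ does not depend on $k$. By Proposition \ref{p1}, $u$ therefore solves \eqref{nonlin} exactly when it is a fixed point of
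\[
\Phi(u)=\ov u-\wh SQ(u),\qquad\text{where }\ov u=(\ov\delta^*,\ov\delta)=\wh S\wh\mu.
\]
Take $\rho=2\|\ov u\|=o_P(n^{-1/5})$. By \eqref{lip}, the Lipschitz constant of $\Phi$ on the ball $\|u\|\le\rho$ is at most $CM_n\rho$. With probability tending to one this is at most $1/2$. Since $\|\Phi(0)\|=\rho/2$, the map $\Phi$ is then a contraction of the ball into itself. Its fixed point $\wh u=(\wh\delta^*,\wh\delta)$ satisfies
\[
\|\wh u-\ov u\|=\|\Phi(\wh u)-\Phi(0)\|\le CM_n\rho^2=o_P(n^{-2/5}).
\]
This is \eqref{close}. As $\wh\alpha_k-\alpha_k=\alpha_k\wh\delta_k$, the remaining claims follow from Proposition \ref{p2} and [B3]. \qed

\appendix
\section*{Appendix}
\section{Necessity of the corrections}
Call a sequence of pilot estimators \emph{admissible} if it satisfies [B1]--[B7]. The theorem of HMMN is asserted for all admissible sequences.

\begin{proposition}\label{p4}
Assume [A0]--[A7], and suppose that some admissible sequence exists.
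\begin{enumerate}
\item[(i)] For any $d$ and any point $x_k$, there is an admissible sequence for which no solution satisfies both \eqref{close} and the limit law without $\wh\mu^C$.
\item[(ii)] If $d=1$ and [C1] fails, there is an admissible sequence for which no solution satisfies \eqref{close}.
\item[(iii)] If $d=1$ and [C2] fails at $x_k$, there is an admissible sequence with $\wh\mu^C=0$ for which no solution satisfies both \eqref{close} and \eqref{clt}.
\end{enumerate}
The situations in (ii) and (iii) both occur.
\end{proposition}

\begin{proof}
Let $\xi$ be a random tuple with the properties required of $\wh\mu^A$ in [B2]--[B5]. One exists by hypothesis. Let $g$ be a deterministic tuple with $\nh g=O(n^{-2/5})$ and $\nw g=o(n^{-1/5})$. Let $\psi$ be a deterministic function on $\X$ with $\sup|\psi|=o(1/\log n)$, such that $O+\psi$ has one-dimensional marginals $\lambda_nO_k$ for a constant $\lambda_n$. Put
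\[
\alpha\wh E=\alpha E^*=O+\psi,\qquad O^*=O+\psi+O\sum_jg_j,\qquad\wh O=O^*+O\sum_j\xi_j.
\]
Then $\wh\mu^A=\lambda_n^{-1}(I+\pi)\xi$, $\wh\mu^B=(I+\pi)g$ and $B=(I-P)g$. We have $\lambda_n\to1$ and $\nw{\pi\xi}=o_P(n^{-2/5}/\log n)$, the operator $\pi$ is bounded on $\Hs$ and $\W$, and $|\wt O|\le CO$. Hence the sequence is admissible. If $\psi$ is a constant multiple of $O$, then
\begin{equation}\label{explicit}
\ov\delta=\lambda_n^{-1}(I-P)(\xi+g).
\end{equation}
In each part we may take $k=0$. In (i) and (iii) we call the point $a$.

(i) Take $\psi=O/\log^2n$. Let $g_0$ be a bump at $a$ of height $n^{-1/4}$ and width $1/n$, and let the other $g_j$ vanish. By \eqref{explicit},
\[
n^{2/5}\{\ov\delta_0(a)-B_0(a)\}=-\frac{n^{3/20}}{1+\log^2n}+O_P(1),
\]
which diverges.

(ii) Suppose that $p=P_0O_1^{-1/2}$ is unbounded. Take $\psi=0$ and $g=sn^{-2/5}(O_0^{-1/2},O_1^{-1/2})$ for $s=0,1,2$, and suppose that \eqref{close} holds for all three sequences. Fix a large $n$ and a realisation with $\xi\in\W$ for which all three solutions satisfy $\nw{\wh\delta-\ov\delta}\le n^{-2/5}/5$ and $|\wh\delta^*|\le1/2$. For the $s$th solution put
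\[
U_s=O_0^{1/2}(1+\wh\delta_0),\qquad V_s=(1+P_0\wh\delta_1)/p.
\]
Let $x_0$ run through a sequence along which $p\to\infty$. Then $O_0\to0$ by the third part of [A7]. Equation \eqref{nonlin} gives, for each $s$,
\[
(1+\wh\delta^*)U_sV_s=O_0^{1/2}(1+\wh\mu_0)/p\to0.
\]
By \eqref{explicit}, however, $U_0,U_1,U_2$ are eventually more than $n^{-2/5}/2$ apart, and so are $V_0,V_1,V_2$. At most one $U_s$ and at most one $V_s$ can then have modulus at most $n^{-2/5}/4$. Hence $\max_s|U_sV_s|\ge n^{-4/5}/16$, a contradiction.

(iii) Let $D=\X_{1(a)}$, $t_n=n^{-1/5}$ and $J_n=J(t_n)$. Since $J$ is monotone, $J_n/\log^2n$ is unbounded. Choose $\eta_n=o(1/\log n)$ with $\eta_nJ_n^{1/2}$ unbounded. Choose $D'\subseteq D$ of positive measure on which $O_1$ is bounded away from zero. Let $\psi=0$ for $x_0\ne a$, and put
\[
\psi(a,\cdot)=\eta_n\Big(1_D-\frac{|D|}{|D'|}1_{D'}\Big),\qquad g_0=0,\qquad g_1=\frac{n^{-2/5}J_n^{-1/2}\,1_D}{O_1+t_n}.
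\]
Then $\lambda_n=1$, $\nh g\le n^{-2/5}$ and $\nw g=O(n^{-3/10})$. Formula \eqref{explicit} remains valid, except that $O_0(a)^{-1}\int\psi(a,\cdot)(\xi_1+g_1)\dd x_1$ has to be subtracted from $\ov\delta_0(a)$. Replacing $g$ by $0$ therefore changes $n^{2/5}\{\ov\delta_0(a)-B_0(a)\}$ by the deterministic amount
\[
\frac{n^{2/5}}{O_0(a)}\int\psi(a,\cdot)\,g_1\dd x_1=\frac{\eta_n\{J_n^{1/2}+O(1)\}}{O_0(a)}.
\]
This is unbounded, so the two sequences cannot both converge in distribution.

It remains to give examples. Let $\alpha$ and $E$ be constant. For (ii) take
\[
\X=\{0\le x_0\le1,\ \sqrt{x_0}\le x_1\le2\sqrt{x_0}\}\cup\{1\le x_0\le2,\ (x_0-1)^2\le x_1\le2\}.
\]
Here $O_1\asymp x_1^{1/2}$. On the first piece $O_0\asymp x_1$, and the section at height $x_1$ has length at most $x_1^2$. On the second piece $O_0\asymp1$, and that length is at most $x_1^{1/2}$. These bounds give [A5], and [A7] with $\gamma=1$. But $P_0O_1^{-1/2}\asymp x_0^{-1/8}$ near zero, so [C1] fails.

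For (iii) take $\X=\{0\le x_1\le1,\ 0\le x_0\le x_1^{3/2}\}$. Here $O_1\asymp x_1^{3/2}$ and $O_0\asymp1-x_0$, which gives [A5], [A7] with $\gamma=1/2$, and hence [C1]. But $J(t)\asymp t^{-1/3}$ at $x_0=0$, so [C2] fails there.

Both sets satisfy [A0] and [A6], and the part of [B6] that concerns $O$ follows from [A7]. For the noise take $\xi_j=n^{-2/5}(G\cos nx_j+G'\sin nx_j)$, with $G$ and $G'$ independent standard normal variables. Then [B2]--[B4] are immediate. Every section of $\X$ consists of at most two intervals, so
\[
O_k^{1/2}|P_k\xi_j|\le C(|G|+|G'|)\,n^{-2/5}O_k^{-1/2}\min(O_k,1/n)=O_P(n^{-9/10})
\]
uniformly in $x_k$, which gives [B5]. The construction above thus provides admissible sequences on both sets.
\end{proof}

\end{document}
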